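\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bs}{\mathbf S}
\newcommand{\bi}{\mathbf I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bt}{\mathbf T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bb}{\mathbf B}
\newcommand{\ba}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bU}{\mathbf U}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\E}{\mathrm E}
\newcommand{\cS}{\mathscr S}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A short proof for columns with different correlations]{A short proof of the deterministic equivalent for data matrices whose columns have different correlations}
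\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bY_n$ be a $p\times n$ matrix with columns $\bb_k\bx_k$, where the entries of the $\bx_k$ are i.i.d.\ standardized complex variables with a finite fourth moment and the nonrandom matrices $\bb_k$ are uniformly bounded. Let $\ba_n$ be nonrandom and nonnegative definite. Yin proved that, as $p/n\to c\in(0,\infty)$, the Stieltjes transform of the spectral distribution of $\frac1n\bY_n\bY_n^*+\ba_n$ is almost surely approximated by a function defined through a system of $n$ equations. We give a short proof of this theorem, including the existence and uniqueness of the solution among Stieltjes transforms. The main step is one inequality that bounds the mean error by a quarter of itself plus a vanishing term. It replaces the norm bound, the truncation, the auxiliary matrices and the separate stability step of the original proof. The argument also shows that a finite variance is enough.
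\end{abstract}

\maketitle

\section{Introduction and motivation}

Many procedures in multivariate statistics and signal processing depend on the eigenvalues of a sample covariance matrix. When the dimension $p$ is comparable to the sample size $n$, these eigenvalues do not approach those of the population, and their behaviour is described in the following terms. We write $\mathbb R^+=[0,\infty)$, $\mathbb C^+=\{z:\Im z>0\}$ and $\Omega=\mathbb C\setminus\mathbb R^+$, and $\|\cdot\|$ is the spectral norm.

\begin{definition}
The empirical spectral distribution (ESD) of a $p\times p$ Hermitian matrix gives mass $1/p$ to each eigenvalue, counted with multiplicity.
\end{definition}

\begin{definition}
The Stieltjes transform of a finite nonnegative measure $\nu$ on $\mathbb R^+$ is the analytic function $f(z)=\int(x-z)^{-1}\nu(dx)$, $z\in\Omega$. For the ESD of a nonnegative definite matrix $\bs$ it equals $\frac1p\tr(\bs-z\bi)^{-1}$.
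\end{definition}

Suppose that the observations are $\bS^{1/2}\bx_k$, where the $\bx_k$ have i.i.d.\ standardized entries, that $p/n\to c\in(0,\infty)$, and that the ESD of $\bS$ tends to a probability distribution $H$. The M-P law \citep{MP,Sil} says that the ESD of the sample covariance matrix has an almost sure limit, whose Stieltjes transform satisfies
\begin{equation}\label{mp}
m(z)=\int\frac{dH(x)}{x(1-c-czm(z))-z}.
\end{equation}
\citet{BZ} replaced independence within an observation by a condition on quadratic forms. \citet{WCDS}, motivated by wireless channels, let every observation have its own covariance matrix. We use their model in the form given by \citet{Yin}, who called it the different correlation model (DCM).

\begin{definition}[DCM]\label{dcm}
The matrix $\bs_n=\frac1n\sum_{k=1}^n\by_k\by_k^*+\ba_n$ follows the DCM if
\begin{itemize}
\item[(a)] the complex variables $x_{jk}$, $j,k\ge1$, are i.i.d., with $\E x_{11}=0$, $\E|x_{11}|^2=1$ and $\mu=\E|x_{11}|^4<\infty$;
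\item[(b)] $\by_k=\bb_k\bx_k$, where $\bx_k=(x_{1k},\dots,x_{r_kk})'$ and $\bb_k$ is a nonrandom complex $p\times r_k$ matrix, which may depend on $n$;
\item[(c)] the matrices $\bS_k=\bb_k\bb_k^*$ satisfy $\sup_n\max_{k\le n}\|\bS_k\|<\infty$;
\item[(d)] $\ba_n$ is nonrandom, Hermitian and nonnegative definite;
\item[(e)] $p/n\to c\in(0,\infty)$.
\end{itemize}
\end{definition}

Yin also requires the ratios $r_k/n$ to have positive and bounded limits, which we do not need. The purpose of this paper is to give a short proof of the following result.

\begin{thm}[\citealp{Yin}]\label{main}
Let $\bs_n$ follow the DCM. For each $n$ there is exactly one $n$-tuple $(e_{n1},\dots,e_{nn})$ of Stieltjes transforms of finite nonnegative measures on $\mathbb R^+$ such that, for all $z\in\mathbb C^+$ and $k\le n$,
\begin{equation}\label{system}
\begin{gathered}
e_{nk}(z)=\frac1n\tr\big(\bS_k\bR(z)\big),\\
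\text{where}\quad
\bR(z)=\Big(\frac1n\sum_{j=1}^n\frac{\bS_j}{1+e_{nj}(z)}+\ba_n-z\bi\Big)^{-1}.
\end{gathered}
\end{equation}
Put $m_n(z)=\frac1p\tr(\bs_n-z\bi)^{-1}$ and $m_n^0(z)=\frac1p\tr\bR(z)$. With probability one, $m_n(z)-m_n^0(z)\to0$ for all $z\in\Omega$, and in particular for all $z\in\mathbb C^+$.
\end{thm}

\begin{remark}
If $\bS_k=\bS$ for all $k$ and $\ba_n=\mathbf 0$, the $e_{nk}$ have a common value $e_n$. Taking the trace of $\bR^{-1}\bR=\bi$ gives $(1+e_n)^{-1}=1-c_n-c_nzm_n^0$ with $c_n=p/n$. Hence $m_n^0$ satisfies \eqref{mp} with $c_n$ and the ESD of $\bS$ in place of $c$ and $H$.
\end{remark}

\citet{WCDS} proved the theorem under an eighth moment condition. To reach four moments, \citet{Yin} bounds the norm of the sample covariance matrix by a matrix Bernstein inequality, and then truncates, recentres and rescales the entries. The resolvent is next compared with an auxiliary random matrix. That matrix depends on every column, so the comparison needs a second family of auxiliary matrices and produces five error terms. A stability argument then leads from the auxiliary matrix to $\bR$. The unique solvability of \eqref{system} is quoted from \citet{WCDS}.

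Other approaches are available for real data. \citet{Ya14} reduces independent columns to Gaussian ones under a weak condition on quadratic forms, after which the Gaussian case must still be treated. \citet{Lou} proves quantitative bounds for general independent columns. They go well beyond Theorem~\ref{main}, and their proofs also use auxiliary resolvents and a stability theory. Among results with more structure, the short proof of \citet{Ya16} concerns i.i.d.\ columns and the standard M-P limit, \citet{DKL} assume isotropy on average, and \citet{MWY} assume that the $\bS_k$ are asymptotically simultaneously diagonalizable.

Our proof compares $\bG=(\bs_n+t\bi)^{-1}$, for a large fixed $t>0$, directly with $\bR=\bR(-t)$, and measures the error by
\[
\delta=\sup_{\|\bt\|\le1}\E\Big|\frac1n\tr\bt(\bG-\bR)\Big|.
\]
Since $\bR$ is nonrandom, it does not have to be decoupled from the columns. Since all nonrandom $\bt$ are allowed, the errors in the denominators of \eqref{system} are again controlled by $\delta$. Since the absolute value is inside the expectation, no variance bound for traces is needed. The resolvent identity then gives $\delta\le\delta/4+o(1)$, using only a first absolute moment of centred quadratic forms. The remaining tasks are to solve \eqref{system}, to obtain almost sure convergence and to pass to complex $z$. One compact metric space serves for all three.

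\begin{remark}
What we contribute is this arrangement; its ingredients are known. Contraction far from the spectrum followed by analytic continuation is used by \citet{HLN}, \citet{WCDS} and \citet{Yin}. \citet{LC} work on the negative axis. Subtracting the exact solution from the resolvent is customary for the matrix Dyson equation; see \citet{Erd}. Concentration through rank inequalities and bounded differences appears in \citet{GL}. The closest precedent we know for the inequality on $\delta$ is the proof of Lemma~2.3 in \citet{DKL}. There a maximum of differences of expected traces is absorbed in the same way at large $\Im z$, after a separate variance estimate.
\end{remark}

Section 2 records two consequences of the proof. Section 3 proves Theorem~\ref{main} and does not depend on Section 2. Section 4 contains the three standard lemmas that we use.

\section{Applications of the method}

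\subsection{Application in the multiple-input single-output channel}
In the downlink model of \citet{WCDS}, the vector $\by_k$ is the channel of user $k$. The analysis of regularized precoding calls for weighted traces of the resolvent at negative $z$. Our proof covers them with no further work.

\begin{cor}\label{weighted}
Let $\bs_n$ follow the DCM, and let $\bt_n$ be nonrandom $p\times p$ matrices with $\sup_n\|\bt_n\|<\infty$. With probability one,
\[
\frac1p\tr\bt_n\big((\bs_n-z\bi)^{-1}-\bR(z)\big)\to0\qquad\text{for all }z\in\Omega.
\]
\end{cor}

\begin{proof}
Write $\bt_n=\bt_{n1}-\bt_{n2}+i\bt_{n3}-i\bt_{n4}$ with bounded nonnegative definite matrices $\bt_{nj}$, rescale, and apply \eqref{final} to each of them.
\end{proof}

\subsection{Application to data with heavier tails}
The law of the entries is used only once in Section 3, namely to check \eqref{eta}. For this a finite variance suffices, as \citet[Corollary 4.9]{Ya14} showed in the real case. We include the argument.

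\begin{cor}
Theorem~\ref{main} and Corollary~\ref{weighted} remain true if the condition $\E|x_{11}|^4<\infty$ is removed from Definition~\ref{dcm}.
\end{cor}

\begin{proof}
Use the notation of Lemma~\ref{quad} and its proof. The second sum in \eqref{split} still has $L^2$ norm at most $K\sqrt{2p}$. In the first sum, write $|x_i|^2=\min(|x_i|^2,\ell)+(|x_i|^2-\ell)_+$ with $\ell>0$, and centre both parts. The bounded parts contribute at most $\ell K\sqrt p$ in $L^2$. For the others, use $\sum_i|w_{ii}|\le\tr\bS\le pK$. This gives
\[
\E|\by^*\bU\by-\tr(\bS\bU)|\le(\sqrt2+\ell)K\sqrt p+2pK\,\E(|x_{11}|^2-\ell)_+ .
\]
For $\ell=n^{1/4}$ the right side is $o(n)$, which proves \eqref{eta}.
\end{proof}

\section{Proof of the main theorem}

Fix $K\ge1$ such that $\|\bS_k\|\le K$ and $1/K\le p/n\le K$ for all $n$ and $k\le n$. Put
\[
\tau(\bU)=\frac1n\tr\bU,\qquad J=[2K^2,2K^2+1],
\]
and note that $|\tau(\bU)|\le K\|\bU\|$ for $p\times p$ matrices. We write $\preceq$ for the order on Hermitian matrices, and $\Im\bU=(\bU-\bU^*)/2i$. We shall use only two properties of the columns. They are independent, and
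\begin{equation}\label{eta}
\eta_n:=\max_{k\le n}\sup_{\|\bU\|\le1}\E\Big|\frac1n\by_k^*\bU\by_k-\tau(\bS_k\bU)\Big|\to0,
\end{equation}
where $\bU$ is nonrandom. Indeed, $\eta_n\le(2\mu K^3/n)^{1/2}$ by Lemma~\ref{quad}.

\subsection{A compact space of Stieltjes transforms}
Let $\cS$ be the set of Stieltjes transforms of nonnegative measures on $\mathbb R^+$ of mass at most $K^2$, and let
\[
d(f,g)=\int_J|f(-t)-g(-t)|\,dt .
\]
By the identity theorem, $d$ is a metric on $\cS$. The function $x\mapsto(x-z)^{-1}$ is continuous on $\mathbb R^+$ and vanishes at infinity. So, by Helly's selection theorem, every sequence in $\cS$ has a subsequence that converges pointwise on $\Omega$ to a member of $\cS$. By bounded convergence, this subsequence also converges in $d$. Thus $(\cS,d)$ is compact. Moreover, for $f_n,g_n\in\cS$,
\begin{equation}\label{cont}
d(f_n,g_n)\to0\quad\Longrightarrow\quad f_n(z)-g_n(z)\to0\ \text{ for all }z\in\Omega,
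\end{equation}
because every subsequence has a further one along which $f_n$ and $g_n$ converge in both senses, and the two limits are at distance zero.

\subsection{Existence and uniqueness of the solution}
Let $f=(f_1,\dots,f_n)$ consist of Stieltjes transforms of finite nonnegative measures on $\mathbb R^+$. Each $f_k$ is nonnegative on the negative axis, and $\Im f_k(z)$ has the strict sign of $\Im z$ unless $f_k\equiv0$. Hence $1+f_k$ has no zero in $\Omega$, and
\[
\bM_f(z)=\frac1n\sum_{k=1}^n\frac{\bS_k}{1+f_k(z)}+\ba_n-z\bi
\]
is analytic there. For $t>0$ and $z\in\mathbb C^+$ we have
\[
\bM_f(-t)\succeq t\bi,\qquad \Im\bM_f(z)\preceq-(\Im z)\bi,\qquad \bM_f(\bar z)=\bM_f(z)^*.
\]
The second relation gives $\|\bM_f(z)\mathbf u\|\ge|\mathbf u^*\bM_f(z)\mathbf u|\ge\Im z$ for unit vectors $\mathbf u$. Therefore $\bR_f=\bM_f^{-1}$ exists and is analytic on $\Omega$, and $\mathbf 0\preceq\bR_f(-t)\preceq t^{-1}\bi$. On $\mathbb C^+$ it satisfies $\|\bR_f\|\le1/\Im z$ and $\Im\bR_f=-\bR_f(\Im\bM_f)\bR_f^*\succeq\mathbf 0$. Lemma~\ref{herglotz} now shows that
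\begin{equation}\label{member}
\tau(\bt\bR_f)\in\cS\qquad\text{whenever }\mathbf 0\preceq\bt\preceq K\bi .
\end{equation}

Define $\Phi_k(f)=\tau(\bS_k\bR_f)$ and $\Phi=(\Phi_1,\dots,\Phi_n)$. By \eqref{member}, $\Phi$ takes its values in $\cS^n$. By the identity theorem, the solutions sought in Theorem~\ref{main} are therefore exactly the fixed points of $\Phi$ in $\cS^n$. At $z=-t$ with $t\in J$, the identity $\bR_f-\bR_g=\bR_f(\bM_g-\bM_f)\bR_g$ and the inequalities $f_j,g_j\ge0$ give
\[
|\Phi_k(f)-\Phi_k(g)|\le\frac{K^2}{t^2}\cdot\frac Kn\sum_{j=1}^n|f_j-g_j|\le\frac1{4n}\sum_{j=1}^n|f_j-g_j| .
\]
Integrating over $J$, we see that $\Phi$ is a contraction of $\cS^n$ for the complete metric $\max_kd(f_k,g_k)$. By Banach's theorem it has exactly one fixed point $e=(e_{n1},\dots,e_{nn})$. This proves the first assertion of Theorem~\ref{main}, with $\bR=\bR_e$, and shows that \eqref{system} holds on all of $\Omega$.

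\subsection{A bound on the mean error}
Fix $t\in J$. Write $\bR=\bR(-t)$, $e_k=e_{nk}(-t)\ge0$ and
\[
\bG=(\bs_n+t\bi)^{-1},\quad
\bG_k=\Big(\bs_n-\frac1n\by_k\by_k^*+t\bi\Big)^{-1},\quad
q_k=\frac1n\by_k^*\bG_k\by_k\ge0 .
\]
The matrices $\bR$, $\bG$ and $\bG_k$ all lie between $\mathbf 0$ and $t^{-1}\bi\preceq\bi$. The identity $\bG_k-\bG=\frac1n\bG\by_k\by_k^*\bG_k$, applied to $\by_k$, gives
\begin{equation}\label{sm}
\bG\by_k=\frac{\bG_k\by_k}{1+q_k}.
\end{equation}
It also shows that $\bG_k-\bG$ has rank at most one. As $\|\bG_k-\bG\|\le1$, it follows that
\begin{equation}\label{rank}
|\tau(\bU\bG_k)-\tau(\bU\bG)|\le\|\bU\|/n\qquad\text{for every }\bU .
\end{equation}
Let $\bU$ be nonrandom with $\|\bU\|\le1$. Then $\bU\bG_k$ is independent of $\by_k$ and has norm at most one. Applying \eqref{eta} conditionally on the other columns, and then \eqref{rank}, we obtain
\begin{equation}\label{local}
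\E\Big|\frac1n\by_k^*\bU\bG_k\by_k-\tau(\bS_k\bU\bG)\Big|\le\varepsilon_n:=\eta_n+\frac Kn .
\end{equation}

Now let $\delta=\sup\E|\tau(\bt(\bG-\bR))|$, the supremum being over nonrandom complex matrices with $\|\bt\|\le1$. Clearly $\delta\le K<\infty$. Since $e_k=\tau(\bS_k\bR)$, the case $\bU=\bi$ of \eqref{local} gives
\begin{equation}\label{denom}
\E|q_k-e_k|\le\varepsilon_n+\E|\tau(\bS_k(\bG-\bR))|\le\varepsilon_n+K\delta .
\end{equation}
The resolvent identity reads
\[
\bG-\bR=\frac1n\sum_{k=1}^n\bG\Big(\frac{\bS_k}{1+e_k}-\by_k\by_k^*\Big)\bR .
\]
Fix $\bt$ with $\|\bt\|\le1$, and put $a_k=\tau(\bS_k\bR\bt\bG)$ and $b_k=\frac1n\by_k^*\bR\bt\bG_k\by_k$. By \eqref{sm},
\begin{align*}
\tau(\bt(\bG-\bR))&=\frac1n\sum_{k=1}^n\Big(\frac{a_k}{1+e_k}-\frac{b_k}{1+q_k}\Big)\\
&=\frac1n\sum_{k=1}^n\Big(\frac{a_k-b_k}{1+q_k}+\frac{a_k(q_k-e_k)}{(1+e_k)(1+q_k)}\Big).
\end{align*}
All denominators are at least one. We have $\E|a_k-b_k|\le\varepsilon_n$ by \eqref{local} with $\bU=\bR\bt$, and $|a_k|\le K^2/t^2\le1/(4K)$. Taking absolute values, expectations and the supremum over $\bt$, and using \eqref{denom}, we find
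\begin{equation}\label{key}
\delta\le\varepsilon_n+\frac{\varepsilon_n+K\delta}{4K}\le\frac54\varepsilon_n+\frac\delta4,
\qquad\text{so that}\qquad\delta\le2\varepsilon_n .
\end{equation}

\subsection{Completion of the proof of Theorem \ref{main}}
Let $\bt_n$ be nonrandom with $\mathbf 0\preceq\bt_n\preceq K\bi$, and put
\[
h_n(z)=\tau\big(\bt_n(\bs_n-z\bi)^{-1}\big),\qquad h_n^0(z)=\tau\big(\bt_n\bR(z)\big).
\]
Both functions belong to $\cS$, the first by the spectral theorem and the second by \eqref{member}. Let $Z_n=d(h_n,h_n^0)$. Integrating \eqref{key} over $J$ gives $\E Z_n\le2K\varepsilon_n$.

Changing the single column $\by_k$ leaves $\bG_k$ unchanged. By \eqref{rank}, it changes $h_n(-t)$ by at most $2K/n$ for each $t\in J$, and hence changes $Z_n$ by at most $2K/n$. Lemma~\ref{mcd} yields
\[
\mathrm P(Z_n\ge2K\varepsilon_n+s)\le\exp\Big(-\frac{ns^2}{2K^2}\Big),\qquad s>0 .
\]
Since $\varepsilon_n\to0$, the Borel--Cantelli lemma gives $Z_n\to0$ almost surely. By \eqref{cont}, with probability one,
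\begin{equation}\label{final}
h_n(z)-h_n^0(z)\to0\qquad\text{for all }z\in\Omega .
\end{equation}
For $\bt_n=(n/p)\bi$ we have $h_n=m_n$ and $h_n^0=m_n^0$, and the theorem follows. \qed

\section{Lemmas}

The first lemma is the classical Herglotz--Nevanlinna representation; see \citet[Section 3.4]{Tes}. The measure has no mass on $(-\infty,0)$ by the Stieltjes inversion formula.

\begin{lemma}\label{herglotz}
Let $h$ be analytic on $\Omega$ and real on $(-\infty,0)$. Suppose that $\Im h(z)\ge0$ and $|h(z)|\le L/\Im z$ for $z\in\mathbb C^+$. Then $h$ is the Stieltjes transform of a nonnegative measure on $\mathbb R^+$ of mass at most $L$.
\end{lemma}

\begin{lemma}[\citealp{McD}]\label{mcd}
Let $Z$ be a real measurable function of $n$ independent random vectors, whose value changes by at most $\gamma$ when any one vector is changed. Then, for $s>0$,
\[
\mathrm P(Z\ge\E Z+s)\le\exp\Big(-\frac{2s^2}{n\gamma^2}\Big).
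\]
\end{lemma}

\begin{lemma}[Variance of a quadratic form]\label{quad}
Let $\bx=(x_1,\dots,x_r)'$ have i.i.d.\ complex entries with $\E x_1=0$, $\E|x_1|^2=1$ and $\E|x_1|^4=\mu<\infty$. Let $\bb$ and $\bU$ be nonrandom matrices of sizes $p\times r$ and $p\times p$, and put $\by=\bb\bx$ and $\bS=\bb\bb^*$. If $\|\bS\|\le K$ and $\|\bU\|\le1$, then
\[
\E|\by^*\bU\by-\tr(\bS\bU)|^2\le2\mu pK^2 .
\]
\end{lemma}

\begin{proof}
The matrix $(w_{ij})=\bb^*\bU\bb$ has rank at most $p$ and norm at most $K$, so $\sum_{i,j}|w_{ij}|^2\le pK^2$. We have
\begin{equation}\label{split}
\by^*\bU\by-\tr(\bS\bU)=\sum_iw_{ii}(|x_i|^2-1)+\sum_{i<j}(w_{ij}\bar x_ix_j+w_{ji}\bar x_jx_i).
\end{equation}
Each summand has mean zero in each of its variables, and distinct summands involve distinct sets of variables. They are therefore orthogonal in $L^2$. Since $\mu\ge1$, the second moment of \eqref{split} is at most
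\[
(\mu-1)\sum_i|w_{ii}|^2+2\sum_{i\ne j}|w_{ij}|^2\le2\mu pK^2 .\qedhere
\]
\end{proof}

\end{document}
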